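# DARMOIS–SKITOVICH THEOREMS FOR INDEPENDENT COMPONENT ANALYSIS OF ROUGH SOURCES: FINITE MUTUAL INFORMATION AND NONLINEAR MIXTURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nonparametric Independent Component Analysis (ICA) minimises an estimate of the mutual information between the recovered signals. It is justified by the Darmois–Skitovich theorem, which tells when this information can vanish. We study when it can be finite. Suppose that a random vector in $\mathbb R^m$ and its image under a $C^1$ map into $\mathbb R^m$ both have finite mutual information. We prove that, almost surely, two components which the Jacobian mixes in a non-triangular way lie both in the discrete parts or both in the absolutely continuous parts of their laws.

Two separation results are derived. For orthogonal mixtures, we give a necessary and sufficient condition for identifiability when independence is weakened to absolute continuity with respect to a product measure. Under this condition, the global minimiser of the kernel density contrast, with a suitably vanishing bandwidth, separates uncorrelated but dependent sources that have finite mutual information and finite fourth moments. For nonlinear mixtures, independent atomless sources whose supports are intervals are identifiable under arbitrary $C^q$ diffeomorphisms, $1\le q\le\infty$, if and only if at most one of them has a positive $C^{q-1}$ density on some interval.

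## 1. INTRODUCTION

Blind source separation by Independent Component Analysis (ICA) rests on the theorem of Darmois [8] and Skitovich [22]. In the form given by Comon [6], it says that linearly mixed independent sources can be recovered if at most one is Gaussian; see [10] for a recent account. Nonparametric methods such as [2, 5] aim to carry this out without knowing the source laws. Shen, Kleinsteuber and Hüper [21] developed Jacobi-type and Newton-like methods for a contrast based on Kernel Density Estimation (KDE). They assume complete independence, and they note that the correctness of the global optimum is itself an unproved assumption.

The KDE contrast is meant to approximate a sum of differential entropies, yet it can be evaluated whether or not the sources have densities. This raises a question. For which source laws is the mutual information of a mixture finite at all? If it is infinite at every wrong demixing matrix, then a finite amount of dependence between the sources cannot move the optimum.

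Extensions of Comon's theorem fall into two groups. The first weakens independence, for instance to pairwise mean independence [20] or to a product structure of a bounded support [7]. The second admits nonlinear mixing. Here identifiability fails for smooth densities [13], and it is usually restored by restricting the mixing map [23, 3] or by observing auxiliary variables [15]. The closest result to ours is that of Barin-Pacela et al. [1], who show that axis-aligned discontinuities of a density identify quantised versions of the sources under a diffeomorphism.

On the information-theoretic side, singularities along affine subspaces are studied in [4]. Inverse theorems [24, 11] describe laws whose entropy grows little under addition, in a group or over a given range of scales. To our knowledge, no earlier result decides the finiteness of the ICA criterion for arbitrary laws, or characterises the source laws for which unrestricted smooth mixing is identifiable.

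Call a random vector *quasi-independent* if its law is absolutely continuous with respect to the product of its marginals. Every vector with finite mutual information has this property. Our results are as follows.

* If a $C^1$ map preserves quasi-independence, then any two sources coupled by its Jacobian, in the sense of Section 2.1, are almost surely both in the discrete part or both in the absolutely continuous part of their laws (Theorem 1). This dichotomy resembles the Mackey–Weil theorem on quasi-invariant measures [16], but no group is involved.
* For quasi-independent sources we characterise identifiability under orthogonal mixing. When the joint law has the same null sets as a product, the condition is that at most one source is discrete and at most one has a density (Theorem 2).
* For independent sources with finite variance, we determine the orthogonal matrices at which the mutual information is finite (Theorem 3).
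* In the identifiable cases of Theorem 2, the global minimiser of the KDE contrast is consistent. We assume finite mutual information, finite fourth moments and bandwidths $n^{-1/2}\le h_n\to0$, and uncorrelated sources in the orthogonal case (Theorem 4).
* For independent atomless sources, every independence-preserving $C^q$ diffeomorphism has a scaled permutation as its Jacobian on the support if and only if at most one source has a positive $C^{q-1}$ density on some interval (Theorem 5).

Section 2 sets up the problem and proves the basic theorem. Linear mixtures are treated in Section 3 and nonlinear mixtures in Section 4. Section 5 gives examples and discusses the limits of the results.

## 2. THE ICA PROBLEM WITHOUT DENSITIES

### 2.1 Mixing Model and the KDE Based Contrast

Let $S=(S_1,\dots,S_m)^\top$, $m\ge2$, be the source vector, with marginal laws $\mu_1,\dots,\mu_m$. Mixing followed by demixing produces $Y=\Phi(S)$, with marginal laws $\nu_1,\dots,\nu_m$. The mutual information $I(Y)\in[0,\infty]$ is the Kullback–Leibler divergence of the law of $Y$ from $\nu_1\otimes\dots\otimes\nu_m$.

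If a law is absolutely continuous with respect to some product of $\sigma$-finite measures, then it is so with respect to the product of its own marginals. Indeed, a joint density vanishes almost everywhere on the set where a marginal density vanishes. The same holds for groups of coordinates.

In the linear model we observe $n$ independent copies $z_1,\dots,z_n$ of $AS$, where $A$ is invertible. Let $V_n$ be the inverse square root of their sample covariance, and put $w_i=V_nz_i$. For an invertible $X=[x_1,\dots,x_m]$ with unit columns, the KDE based contrast [2] is

$$F_n(X):=-\sum_{k=1}^m\frac1n\sum_{i=1}^n\log\Bigg(\frac1{nh}\sum_{j=1}^n\phi\Big(\frac{x_k^\top(w_i-w_j)}{h}\Big)\Bigg)-\log|\det X|,\tag{1}$$

where $\phi(t)=e^{-t^2/2}$ and $h>0$ is the bandwidth. On $SO(m)$ this is, up to sign, the function studied in [21].

A square matrix is *monomial* if it has exactly one nonzero entry in each row and column. An entry $J_{kj}$ is *essential* if there is a permutation $\pi$ with $\pi(j)=k$ and $\prod_lJ_{\pi(l)l}\ne0$. Two sources $i\neq j$ are *coupled* by $J$ if $J_{ki}$ and $J_{kj}$ are both essential for some $k$.

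An invertible matrix couples no pair exactly when it is triangular up to permutations of its rows and columns. For an orthogonal matrix every nonzero entry is essential, by Birkhoff's theorem applied to the doubly stochastic matrix $(J_{kj}^2)$. In that case two sources are coupled as soon as they enter a common output.

### 2.2 Analysis of Local Masses

We recall two forms of the differentiation theorem for Radon measures $\alpha$ and $\beta$.

**(D1)** On $\mathbb R^m$, for $\alpha$-almost every $x$, the ratio $\beta(B(x,r))/\alpha(B(x,r))$ has a finite limit as $r\to0$. The limit is the density of the $\alpha$-absolutely continuous part of $\beta$ [18, Chapter 2].

**(D2)** On $\mathbb R$, the same holds with $[x,x+r]$ or $[x-r,x]$ in place of the ball. This standard variant rests on the fact that a finite family of intervals has a subfamily with the same union and overlap at most two.

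Let $\lambda$ be a probability measure on $\mathbb R$. A point $x$ has one of three *types*. It is *atomic* if $\lambda\{x\}>0$, *regular* if $\lambda[x-r,x+r]=O(r)$ as $r\to0$, and *singular* otherwise. The restrictions of $\lambda$ to these three sets are its discrete, absolutely continuous and singular continuous parts. The singular points form a Lebesgue null set.

The *local masses* of $\lambda$ at $x$ are the functions

$$\lambda^+(x):r\mapsto\lambda[x,x+r],\qquad \lambda^-(x):r\mapsto\lambda[x-r,x].$$

For nonnegative nondecreasing functions we write $a\preceq b$ if, for some $C$, we have $a(r)\le Cb(Cr)$ for all small $r>0$. We write $a\approx b$ if $a\preceq b$ and $b\preceq a$. The type of a point depends only on the $\approx$-classes of its two local masses.

The following lemma is a variant of Mattila's results on densities of singular measures on the line [17]. We include a proof because we need to allow dilations of the radius.

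**Lemma 1** *Let $\varphi$ be nonnegative, nondecreasing and right-continuous. The set of singular points $x$ with $\lambda^+(x)\approx\varphi$ is $\lambda$-null.*

*Proof.* By right-continuity it suffices to test rational radii, so the sets involved are Borel. Suppose the claim fails. Then there are $C\ge1$ and a compact set $E$ of singular points such that $\lambda(E)>0$ and

$$C^{-1}\varphi(r/C)\le\lambda[x,x+r]\le C\varphi(Cr),\qquad x\in E,\quad 0<r<1/C.\tag{2}$$

The set $E$ is Lebesgue null. By (D2) we can choose $x\in E$ such that, as $r\to0$,

$$\lambda([x,x+r]\setminus E)=o(\lambda[x,x+r]),\qquad r=o(\lambda[x,x+r]).\tag{3}$$

Then $\varphi(t)/t\to\infty$ as $t\to0$, and its infimum over any interval $(0,\delta]$ is positive. Hence there are arbitrarily small $R$ with

$$\varphi(t)/t\ge\varphi(R)/(2R),\qquad 0<t\le R.$$

Put $r=R/C$. The components of $[x,x+r]\setminus E$ are intervals with left endpoints in $E$, and their lengths $g_l$ add up to $r$. Since $E$ contains no atom, (2) gives

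$$\lambda([x,x+r]\setminus E)\ge\sum_l\frac{\varphi(g_l/C)}{C}\ge\frac{r\,\varphi(R)}{2C^2R}\ge\frac{\lambda[x,x+r]}{2C^4}.$$

This contradicts (3). □

For the rest of this section, $U\subset\mathbb R^m$ is open, $S\in U$ almost surely, and $\Phi:U\to\mathbb R^m$ is of class $C^1$. We write $J=\mathrm D\Phi(S)$ and $\epsilon_{kj}=\operatorname{sign}J_{kj}$.

**Proposition 1** *Let $S$ and $Y=\Phi(S)$ be quasi-independent. Almost surely, for every nonzero entry $J_{kj}$ and both choices of sign,*

$$\nu_k^{\pm\epsilon_{kj}}(Y_k)\preceq\mu_j^{\pm}(S_j).\tag{4}$$

*If the entry is essential, then (4) holds with $\approx$.*

*Proof.* Let $\rho$ and $\rho'$ be the laws of $S$ and $Y$, and put $\mu=\bigotimes_j\mu_j$ and $\nu=\bigotimes_k\nu_k$.

Cover the set $\{\partial_j\Phi_k\neq0\}$ by countably many open boxes contained in it. In one such box, fix all coordinates except the $j$-th. Then $\Phi_k$ becomes a strictly monotone function $g$, and $E\mapsto\nu_k(g(E))$ is a finite measure. By (D1), (D2) and Fubini's theorem, the limit

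$$d_{kj}(s):=\lim_{r\to0}\frac{\nu_k(g(\Delta_r))}{\mu_j(\Delta_r)}<\infty\tag{5}$$

exists for $\mu$-almost every $s$ in the box, and hence for $\rho$-almost every $s$ in it. Here $\Delta_r$ may be $[s_j,s_j+r]$, $[s_j-r,s_j]$ or $[s_j-r,s_j+r]$, and the limit is the same in all three cases.

Since $g$ is locally bi-Lipschitz, (5) implies (4), and it gives $\approx$ wherever $d_{kj}>0$. With $y=\Phi(s)$, it also gives

$$\nu_k[y_k-r,y_k+r]\le(d_{kj}(s)+o(1))\,\mu_j[s_j-Cr,s_j+Cr].\tag{6}$$

Here and below the constants depend on $s$.

It remains to show that $d_{kj}>0$ for essential entries. By (D1) and $\rho'\ll\nu$, for $\rho$-almost every $s$ and all small $r$,

$$\rho'(B(y,r))\le C\nu(B(y,r)),\quad\ \mu(B(s,r))\le C\rho(B(s,r)),\quad\ r^m\le C\rho(B(s,r)).\tag{7}$$

Suppose that at such a point a permutation $\pi$ has all $J_{\pi(l)l}\ne0$, while $d_{\pi(l)l}=0$ for some $l$. Multiplying the inequalities (6) along $\pi$, we obtain

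$$\rho(B(s,r/C))\le\rho'(B(y,r))\le C\prod_k\nu_k[y_k-r,y_k+r]=o\big(\mu(B(s,C'r))\big)=o\big(\rho(B(s,C'r))\big).$$

Thus $\rho(B(s,r))=o(\rho(B(s,\Lambda r)))$ for a fixed $\Lambda>1$. By iteration, $\rho(B(s,r))$ decays faster than every power of $r$. This contradicts the last inequality in (7). □

**Theorem 1** *Let $S$ and $\Phi(S)$ be quasi-independent. Almost surely, whenever two sources $i$ and $j$ are coupled by $\mathrm D\Phi(S)$, the points $S_i$ and $S_j$ are both atomic or both regular, for $\mu_i$ and $\mu_j$ respectively.*

*Proof.* Let $J_{ki}$ and $J_{kj}$ be essential, and put $\epsilon=\epsilon_{ki}\epsilon_{kj}$. Proposition 1 gives

$$\mu_i^\pm(S_i)\approx\mu_j^{\pm\epsilon}(S_j),\tag{8}$$

so the two points have the same type.

For each fixed $x'$ and each sign $\epsilon$, apply Lemma 1 with $\varphi=\mu_j^\epsilon(x')$. By Fubini's theorem, the pairs $(x,x')$ with $x$ singular and $\mu_i^+(x)\approx\mu_j^\epsilon(x')$ form a $\mu_i\otimes\mu_j$-null set. By quasi-independence, $(S_i,S_j)$ avoids this set almost surely. So the common type is not singular. □

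## 3. SEPARATION OF LINEAR MIXTURES

### 3.1 Identifiability without Independence

Call a pair $(S_i,S_j)$, $i\ne j$, *plain* if its law is the sum of a discrete measure and an absolutely continuous measure on $\mathbb R^2$. Either summand may be zero.

**Theorem 2** *Let $S$ be quasi-independent.*

*(a) The signed permutations are the only orthogonal matrices $Q$ with $QS$ quasi-independent if and only if no pair of sources is plain. If the law of $S$ has the same null sets as $\bigotimes_j\mu_j$, this means that at most one source is discrete and at most one is absolutely continuous.*

*(b) Let the law of $S$ have the same null sets as $\lambda^{\otimes m}$, for a probability measure $\lambda$. The monomial matrices are the only invertible $G$ with $GS$ quasi-independent if and only if $\lambda$ is neither discrete nor absolutely continuous.*

*Proof.* (a) An orthogonal $Q$ which is not a signed permutation couples some pair $i,j$. If $QS$ is quasi-independent, Theorem 1 shows that $S_i$ and $S_j$ are almost surely both atomic or both regular. Their joint law is absolutely continuous with respect to $\mu_i\otimes\mu_j$, so the pair is plain.

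Conversely, let $(S_i,S_j)$ be plain, and let $Q$ be any Jacobi rotation in the $(i,j)$ plane. The rotated pair is again plain. Its law is therefore absolutely continuous with respect to $\sigma\otimes\sigma$, where $\sigma$ is Lebesgue measure plus counting measure on a countable set. Moreover, the law of $S$ is absolutely continuous with respect to the product of the law of $(S_i,S_j)$ and the remaining marginals. Hence $QS$ is quasi-independent.

Finally, $\mu_i\otimes\mu_j$ is the law of a plain pair exactly when both factors are discrete or both are absolutely continuous.

(b) If $\lambda$ is discrete or absolutely continuous, then so is the law of $GS$ for every invertible $G$, and $GS$ is quasi-independent.

Conversely, let $G$ be invertible and not monomial, with $GS$ quasi-independent. Some row contains an essential entry $G_{ki}$ and a further nonzero entry $G_{kj}$. By (D2), the local masses of every $\mu_l$ are equivalent to those of $\lambda$ almost everywhere. Proposition 1 therefore gives, for a fixed sign $\epsilon$,

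$$\lambda^\pm(x)\preceq\lambda^{\pm\epsilon}(x')\qquad\text{for }\lambda\otimes\lambda\text{-almost every }(x,x').$$

Exchanging $x$ and $x'$ turns $\preceq$ into $\approx$. As in the proof of Theorem 1, almost every pair of points is then both atomic or both regular. So $\lambda$ is discrete or absolutely continuous. □

### 3.2 Finiteness of the Mutual Information

For an integrable random vector $R$ of dimension at most $m$, let $H_r(R)$ be the Shannon entropy of the integer vector $\lfloor R/r\rfloor$. Put

$$I_r(R):=\sum_kH_r(R_k)-H_r(R).$$

By data processing, $I_r(R)\le I(R)$. We use three standard facts, in which $C'$ depends only on $C$ and $m$.

**(E1)** If $\mathbb E\|R-R'\|\le Cr$, then $|H_r(R)-H_r(R')|\le C'$. Indeed, the difference of the two integer vectors has bounded mean norm and hence bounded entropy.

**(E2)** If $G$ is invertible and $\|G\|\le C$, then

$$H_r(R)+\log|\det G|-C'\le H_r(GR)\le H_r(R)+C'.$$

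Indeed, the image of a grid cube meets $O(1)$ grid cubes, and its preimage meets $O(1/|\det G|)$ of them.

**(E3)** If $G_l\to G$ and $r_l\to0$, then $\liminf_l I_{r_l}(G_lR)\ge I(GR)$. Indeed, $r_l\lfloor G_lR/r_l\rfloor$ converges in law to $GR$, and the divergence is jointly weakly lower semicontinuous [19]. The same argument applies to the mutual information between two groups of coordinates.

**Theorem 3** *Let the sources be independent with finite variances, and let $Q$ be orthogonal. Then $I(QS)<\infty$ if and only if any two sources entering a common output either both have densities with finite differential entropy or are both discrete with finite Shannon entropy.*

*Proof.* Write $Y=QS$, and denote differential entropy by $\operatorname{Ent}$.

Suppose that the condition holds. Join two sources when they enter a common output. The resulting classes split $Q$ into diagonal blocks, up to permutations, and $I(Y)$ is additive over the blocks. A block of size one contributes zero. A larger block contributes

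$$\sum_k\operatorname{Ent}(Y_k)-\sum_j\operatorname{Ent}(S_j)\qquad\text{or}\qquad\sum_kH(Y_k)-\sum_jH(S_j),$$

and all these terms are finite.

Now suppose that $I(Y)<\infty$. Let $S_{-i}$ be $S$ with its $i$-th component removed. If $Q_{ki}\ne0$, then $(Y_k,S_{-i})$ is an invertible linear image of $S$. By (E2) and independence,

$$0\le H_r(Y_k)+H_r(S_{-i})-H_r(Y_k,S_{-i})=H_r(Y_k)-H_r(S_i)+O(1).\tag{9}$$

The entry $Q_{ki}$ is essential. Summing (9) along a permutation through it gives $I_r(Y)+O(1)$, which is bounded in $r$. Each summand is therefore bounded, and (E3) yields $I(Y_k;S_{-i})<\infty$.

Let $Q_{kj}\neq0$ for some $j\ne i$, and put $\xi=Q_{ki}S_i$ and $\eta=Q_{kj}S_j$. Conditioning on the other sources gives $I(\xi+\eta;\eta)\le I(Y_k;S_{-i})<\infty$. By Theorem 1 and independence, $\xi$ and $\eta$ are both discrete or both absolutely continuous.

In the discrete case, let $\xi$ have an atom of mass $p$ at $a$. Data processing and Gibbs' inequality give

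$$I(\xi+\eta;\eta)\ge p\sum_v\mathbb P(\eta=v)\log\frac1{\mathbb P(\xi+\eta=a+v)}-\log2\ge pH(\eta)-\log2.$$

So $H(\eta)$ is finite.

In the continuous case, condition $\eta$ on a set of probability $p>0$ on which its density is bounded, and call the result $\eta'$. Then

$$I(\xi+\eta;\eta)\ge p\,I(\xi+\eta';\eta')=p\big(\operatorname{Ent}(\xi+\eta')-\operatorname{Ent}(\xi)\big).$$

The variable $\xi+\eta'$ has a bounded density and finite variance, hence finite entropy. Thus $\operatorname{Ent}(\xi)>-\infty$, and finite variance gives $\operatorname{Ent}(\xi)<\infty$.

Exchanging $i$ and $j$ completes the proof in both cases. □

### 3.3 The Global Minimum of the KDE Based Contrast

**Theorem 4** *Let the sources have unit variances and finite fourth moments, and let $I(S)<\infty$. Let $h=h_n\to0$ with $h_n\ge n^{-1/2}$. Consider either of the following cases.*

*(a) The sources are uncorrelated, no pair is plain, and $X_n$ minimises $F_n$ over $SO(m)$.*

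*(b) The law of $S$ has the same null sets as $\lambda^{\otimes m}$, where $\lambda$ is neither discrete nor absolutely continuous, and $X_n$ minimises $F_n$ over the invertible matrices with unit columns.*

*Then the distance from $X_n^\top V_nA$ to the set of signed permutations tends to zero in probability.*

*Proof.* In both cases $AS$ has a nonsingular covariance, so $V_n$ converges to an invertible matrix $V$. Write $G=X^\top V_nA$. The matrices $G$ are bounded in probability, uniformly in $X$. In expressions such as $H_h(GS)$, the matrix $G$ is held fixed.

*Step 1: comparison with histograms.* Let $P$ be an empirical law on $\mathbb R$, and let $p_l$ be its masses on the grid of mesh $h$. Put $\kappa_d=\phi(\max(|d|-1,0))$. For $y$ in cell $l$,

$$e^{-1/2}p_l\le\int\phi\Big(\frac{y-y'}h\Big)\,dP(y')\le\sum_{l'}\kappa_{l-l'}p_{l'}.$$

The sequence $\kappa$ is summable. By Gibbs' inequality, the $P$-average of minus the logarithm of the middle term differs from $-\sum_lp_l\log p_l$ by at most an absolute constant.

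*Step 2: comparison with the population.* For a unit vector $u$, let $M_u$ and $\widehat M_u$ be the true and empirical distribution functions of $u^\top S$. The maximal inequality for a VC class with an envelope [25, Theorems 2.6.7 and 2.14.1] bounds the expected supremum of the empirical process by a constant times the $L^2$ norm of the envelope. Applied to half-spaces at distance $|t|$ from the origin, it gives

$$\mathbb E\sup_u|\widehat M_u(t)-M_u(t)|\le C\sqrt{\mathbb P(\|S\|\ge|t|)/n}.$$

The right side is integrable in $t$. So the $L^1$ Wasserstein distance $\int|\widehat M_u-M_u|$ is $O_P(n^{-1/2})=O_P(h)$, uniformly in $u$. By Step 1 and (E1),

$$F_n(X)=\sum_kH_h((GS)_k)+m\log h-\log|\det X|+O_P(1),\tag{10}$$

uniformly in $X$. Put $b_n=H_h(S)+m\log h$. Then (E2) gives the uniform lower bound

$$F_n(X)\ge I_h(GS)+b_n-O_P(1).\tag{11}$$

*Step 3: a competitor.* In case (b), choose $X^\circ$ so that $G$ is diagonal with positive entries. Both $X^\circ$ and this $G$ converge to invertible matrices.

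In case (a), let $\widehat\Sigma$ be the sample covariance of the sources. The matrix $V_nA\widehat\Sigma^{1/2}$ is orthogonal. Hence some $X^\circ\in SO(m)$ gives $G=\widehat\Sigma^{-1/2}$, up to the sign of one row. The matrix $\widehat\Sigma^{-1/2}$ differs from the identity by $O_P(n^{-1/2})$.

In both cases (10), (E1) and (E2) yield

$$F_n(X^\circ)\le\sum_jH_h(S_j)+m\log h+O_P(1)\le I(S)+b_n+O_P(1).$$

By (11), the matrices $G_n=X_n^\top V_nA$ therefore satisfy

$$I_{h_n}(G_nS)=O_P(1).\tag{12}$$

*Step 4: conclusion.* Let $\mathcal G$ be the compact set of matrices $X^\top VA$, where $X$ ranges over the closure of the admissible set. The distance from $G_n$ to $\mathcal G$ tends to zero. Every $G\in\mathcal G$ gives outputs of unit variance, so the monomial members of $\mathcal G$ are signed permutations.

We claim that $I(GS)=\infty$ for all other $G\in\mathcal G$. In case (a) these matrices are orthogonal, and Theorem 2(a) applies. In case (b), Theorem 2(b) covers the invertible ones. If $G$ is singular, then $GS$ lies in a hyperplane. With positive probability no $S_j$ is atomic. On this event almost surely no output is atomic, because the rows of $G$ are nonzero. A hyperplane is null for a product of atomless measures, so $GS$ is not quasi-independent. This proves the claim.

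By (E3) and compactness, $I_{h_n}(G'_nS)\to\infty$ for every deterministic sequence $G_n'$ which approaches $\mathcal G$ and stays away from the signed permutations. Together with (12), this proves the theorem. □

## 4. SEPARATION OF NONLINEAR MIXTURES

### 4.1 The Identifiability Criterion

Let $q\in\{1,2,\dots,\infty\}$. Call a source *somewhere $q$-smooth* if the restriction of its law to some open interval has a positive density of class $C^{q-1}$. Such sources play the role that Gaussian sources play in the linear theory. In the next theorem, $\Phi$ is the composition of an unknown mixing map and a proposed demixing map.

**Theorem 5** *Let $S_1,\dots,S_m$ be independent and atomless, and let $K$ be the support of their joint law. The following statements are equivalent.*

*(i) At most one source is somewhere $q$-smooth.*

*(ii) If $\Phi$ is a $C^q$ diffeomorphism of $\mathbb R^m$ and $\Phi(S)$ has independent components, then $\mathrm D\Phi$ is monomial at every point of $K$.*

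*If (i) holds and the support of each source is an interval, then every such $\Phi$ has the form $\Phi_k(s)=\psi_k(s_{\pi(k)})$ on $K$, for a permutation $\pi$.*

The last assertion follows from (ii), since on a product of intervals the permutation pattern of $\mathrm D\Phi$ is constant.

That (ii) implies (i) is a local form of the construction in [13]. If two sources are somewhere $q$-smooth, their distribution functions give $C^q$ coordinates on a rectangle, in which their joint law is Lebesgue measure. In these coordinates, rotate the circles around a point by an angle that depends smoothly on the radius, equals $\pi/4$ near the centre, and vanishes outside a small disc. Leave the other sources fixed. The resulting diffeomorphism preserves the law of $S$ and violates (ii).

We prove the other implication in the next two subsections.

### 4.2 Local Analysis

Fix $\Phi$ as in (ii). The supports of $S$ and $\Phi(S)$ are products, $K=\prod_jK_j$ and $L=\Phi(K)=\prod_kL_k$. No $K_j$ has an isolated point. A set of indices used as a subscript denotes the corresponding subvector or partial product.

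An open box $B=\prod_jB_j$ is *good* if it meets $K$, the zero pattern of $\mathrm D\Phi$ is constant on $K\cap B$, and each $K_j\cap B_j$ is either nowhere dense or equal to $B_j$.

Every open set meeting $K$ contains a good box. To find one, choose a point of $K$ in the set at which $\mathrm D\Phi$ has the largest number of nonzero entries, and take a small box around it. Then shrink each side $B_j$ into $K_j$ whenever $K_j\cap B_j$ has interior.

**Lemma 2** *Let $B$ be good and let $K_i\cap B_i$ be nowhere dense. Then, on $K\cap B$, some row of $\mathrm D\Phi$ has its only nonzero entry in column $i$.*

*Proof.* Choose $s\in K\cap B$ such that $s_i$ is the left endpoint of a gap of $K_i$. Put $y=\Phi(s)$ and $J=\mathrm D\Phi(s)$. Then $(\Phi^{-1})_i\le s_i$ on $L$ near $y$.

Fix $j\ne i$. Choose nonzero numbers $\delta_l\to0$ of constant sign with $s+\delta_le_j\in K$. Since $L$ is a product, replacing the $k$-th coordinate of $y$ by $\Phi_k(s+\delta_le_j)$ gives a point of $L$. Hence

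$$\delta_l\,(J^{-1})_{ik}J_{kj}+o(\delta_l)\le0\qquad\text{for every }k.$$

So no two of the numbers $(J^{-1})_{ik}J_{kj}$, $k=1,\dots,m$, have opposite signs. Their sum is zero, so they all vanish. This holds for every $j\neq i$, and any row $k$ with $(J^{-1})_{ik}\neq0$ has the required property. □

**Lemma 3** *Let $s^0\in K$ and let $T$ be a nonempty set of indices. Suppose that $s_i^0$ is interior to $K_i$ for $i\in T$, and that $\partial_i\Phi_k=0$ on $K$ near $s^0$ whenever $i\in T$ and $k\notin T$. Write $s=(t,w)$ with $t=s_T$, and put $\Psi_w(t)=\Phi_T(t,w)$.*

*Then, for a small open box $B$ around $s^0$ and every $w\in K_{T^c}\cap B_{T^c}$, the map $\Psi_w$ is a diffeomorphism of $B_T$ onto an open subset of $L_T$, and there is $c(w)\in(0,\infty)$ with*

$$\nu_T(\Psi_w(E))=c(w)\,\mu_T(E)\qquad\text{for all Borel sets }E\subset B_T.\tag{13}$$

*Proof.* The case $T^c=\emptyset$ is immediate. Otherwise $\mathrm D\Phi(s^0)$ is block triangular with invertible diagonal blocks. For a small box, $B_T\subset K_T$ and each $\Psi_w$ is a diffeomorphism onto its image. For $w\in K_{T^c}\cap B_{T^c}$ this image lies in $L_T$, and $\Phi_{T^c}(t,w)=\chi(w)$ does not depend on $t$. The map $\chi$ is injective if $B$ is small.

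Let $f$ be continuous with compact support in $B_T$. The integral $\Lambda_w(f)=\int f\circ\Psi_w^{-1}\,d\nu_T$ is continuous in $w$. For a small relatively open neighbourhood $N$ of $w$ in $K_{T^c}$, independence of the sources and of the outputs gives

$$\mu_{T^c}(N)\int f\,d\mu_T=\int_{\chi(N)}\Lambda_{\chi^{-1}(z)}(f)\,d\nu_{T^c}(z).$$

In particular $\nu_{T^c}(\chi(N))>0$. Divide by this number and let $N$ shrink to $w$. We obtain $\Lambda_w(f)=c(w)\int f\,d\mu_T$, with a finite $c(w)$ independent of $f$. It is positive because $\Psi_w(B_T)$ is an open subset of the support of $\nu_T$. □

In a good box, number the outputs so that the diagonal of $\mathrm D\Phi$ is nonzero on $K\cap B$. For $j\ne k$, draw an arrow $j\to k$ if $\partial_j\Phi_k\neq0$ there. Call a strongly connected component $T$ of this graph a *sink* if no arrow leaves $T$ and at least one arrow ends in $T$. A graph with at least one arrow has a sink.

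**Lemma 4** *Every source belonging to a sink is somewhere $q$-smooth.*

*Proof.* Every row indexed by the sink $T$ has at least two nonzero entries. A row whose only nonzero entry is in column $i$ must be row $i$. So Lemma 2 gives $B_i\subset K_i$ for all $i\in T$. After shrinking $B$, we may assume (13).

*Case 1: $|T|\ge2$.* Each $i\in T$ receives an arrow $j\to i$ that lies on a cycle. The entries $(i,i)$ and $(i,j)$ are then essential, so $i$ and $j$ are coupled on $K\cap B$. By Theorem 1, $\mu_i$ is absolutely continuous on $B_i$, with a density $p_i$.

Fix $w$ and put $\theta=\Psi_w^{-1}$ on a small box $B'\subset\Psi_w(B_T)$. By (13), each $\nu_k$ with $k\in T$ has a density $g_k$ on $B'_k$, and

$$\prod_{k\in T}g_k(y_k)=c\,|\det\mathrm D\theta(y)|\prod_{j\in T}p_j(\theta_j(y))\qquad\text{for almost every }y\in B'.\tag{14}$$

We improve the regularity of these densities by a method familiar from the theory of functional equations [14].

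For all $j,k\in T$ there is $l\in T\setminus\{k\}$ with $\partial_l\theta_j\ne0$ at the centre of $B'$. Otherwise row $k$ of $\mathrm D\Psi_w$ would have only one nonzero entry. Shrink $B'$ so that these derivatives are bounded away from zero.

Fix $k$ and write $y=(y_k,z)$. The image of Lebesgue measure under $z\mapsto\theta_j(y_k,z)$ has a density bounded uniformly in $y_k$. By Lusin's theorem, $y_k\mapsto p_j(\theta_j(y_k,\cdot))$ is continuous for convergence in measure. The right side of (14) therefore has the same property. For almost every $y_k$, it equals $g_k(y_k)$ times a fixed nonzero function of $z$. Hence $g_k$ has a continuous version.

Shrink $B'$ so that all the $g_k$ are positive. By (14), the product of the $p_j$ has a continuous positive version on $\theta(B')$. So each $p_j$ has one on the corresponding side of a small box in $\theta(B')$. After shrinking $B'$ once more, (14) holds everywhere, with continuous positive factors.

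Take logarithms, and integrate against a smooth compactly supported function $\zeta(z)$ of integral one. This gives

$$\log g_k(y_k)=\text{const}+\int\log|\det\mathrm D\theta(y_k,z)|\,\zeta(z)\,dz+\sum_{j\in T}\int\log p_j(\theta_j(y_k,z))\,\zeta(z)\,dz.$$

The first integral is of class $C^{q-1}$ in $y_k$. In the $j$-th term of the sum, use $\theta_j$ as a variable of integration in place of a coordinate $z_l$ with $\partial_l\theta_j\neq0$. Then $y_k$ enters only through a compactly supported weight of class $C^{q-1}$. Thus every $g_k$ is of class $C^{q-1}$. By (14), so is every $p_j$ on some interval.

*Case 2: $T=\{i\}$.* There is an arrow $j\to i$. Fix $w\in K_{T^c}\cap B_{T^c}$, and choose $w_l=w+\delta_le_j\in K_{T^c}$ with $0\ne\delta_l\to0$. Put $\gamma_l=\Psi_w^{-1}\circ\Psi_{w_l}$. Uniformly on a nondegenerate compact interval $\Delta\subset B_i$,

$$\gamma_l(t)=t+\delta_l\,(a(t)+o(1)),\qquad a(t):=\frac{\partial_j\Phi_i(t,w)}{\partial_i\Phi_i(t,w)}\neq0.\tag{15}$$

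The function $a$ is of class $C^{q-1}$.

The distribution function $M$ of $\mu_i$ is continuous and strictly increasing on $B_i$. By (13), the increasing map $\gamma_l$ multiplies $\mu_i$-measures by a constant. So $M\circ\gamma_l$ is an affine function of $M$, and we may write

$$M(\gamma_l(t))-M(t)=\tau_l\,(\alpha_lM(t)+\beta_l),\qquad\tau_l>0,\quad\alpha_l^2+\beta_l^2=1.\tag{16}$$

Pass to a subsequence with $(\alpha_l,\beta_l)\to(\alpha,\beta)$. Shrink $\Delta$ so that $\alpha M+\beta$ has no zero on it.

Let $A_1$ be a primitive of $1/a$, and let $A_2$ be a primitive of $u\mapsto1/(\alpha u+\beta)$. By (15) and (16), one application of $\gamma_l$ changes $A_1$ by $\delta_l(1+o(1))$ and changes $A_2\circ M$ by $\tau_l(1+o(1))$, uniformly on $\Delta$.

Given distinct interior points $t,t'$ of $\Delta$, follow the $\gamma_l$-orbit from one of them until it passes the other. The overshoot tends to zero, so

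$$\frac{A_2(M(t'))-A_2(M(t))}{A_1(t')-A_1(t)}=\lim_{l\to\infty}\frac{\tau_l}{\delta_l}.$$

The left side is nonzero, and the right side does not depend on $t,t'$. Hence $A_2\circ M$ is a nonconstant affine function of $A_1$. It follows that $M$ is of class $C^q$ with positive derivative in the interior of $\Delta$. □

### 4.3 Proof of the Criterion

Assume (i), and number the sources so that none of $S_2,\dots,S_m$ is somewhere $q$-smooth. By Lemma 4, the only possible sink in a good box is $\{1\}$.

In particular no arrow starts at $1$, since the graph would then have a sink different from $\{1\}$. So the first column of $\mathrm D\Phi$ has exactly one nonzero entry on a dense subset of $K$. By continuity and invertibility, the same is true on all of $K$. The row index $k(s)$ of this entry is locally constant on $K$.

Suppose that some good box $B$ has an arrow. Then $\{1\}$ is a sink in it. With the outputs numbered for this box, we have $B_1\subset K_1$, and on $K\cap B$ we have $k(s)=1$ and $\partial_j\Phi_1\neq0$ for some $j\ne1$.

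Let $\Delta$ be the connected component of $K_1$ containing $B_1$, and fix $(t_0,w)\in K\cap B$. On $\Delta\times\{w\}$ we have $k(s)=1$. So $\Phi$ maps this set monotonically into $\Delta'\times\{z\}$, for some point $z$ and some component $\Delta'$ of $L_1$.

The image is all of $\Delta'\times\{z\}$. Indeed, the curve $\Phi^{-1}(\Delta'\times\{z\})$ is connected and lies in $K$, so $k(s)=1$ on it. It is therefore parallel to $e_1$ and contained in $\Delta\times\{w\}$.

Lemma 3 applies with $T=\{1\}$ at each point $(t,w)$ with $t$ interior to $\Delta$, and its constants agree on overlapping intervals. Thus $\Phi_1(\cdot,w)$ carries the normalised restriction of $\mu_1$ to the interior of $\Delta$ onto the normalised restriction of $\nu_1$ to the interior of $\Delta'$. There is only one strictly monotone map of a given orientation with this property.

The point $\Phi_1(t_0,w)$ is interior to $\Delta'$. So neither $\Delta'$ nor the orientation changes when $w$ moves slightly within $K_2\times\dots\times K_m$. Hence $\Phi_1(t_0,\cdot)$ is constant on this set near $w$. Since $K_j$ has no isolated point, $\partial_j\Phi_1(t_0,w)=0$, a contradiction.

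Therefore no good box has an arrow, and $\mathrm D\Phi$ is monomial on a dense subset of $K$. An invertible limit of monomial matrices is monomial. This proves (ii) and completes the proof of Theorem 5. □

## 5. EXAMPLES

### 5.1 Sources Covered by the Results

Let $(N_1,\dots,N_m)$ be a nondegenerate Gaussian vector with standard marginals and arbitrary correlations. Put $S_j=\psi(N_j)$ for a measurable function $\psi$, and let $\lambda$ be the law of $\psi(N_1)$. Then $I(S)\le I(N)<\infty$, and the law of $S$ has the same null sets as $\lambda^{\otimes m}$. After scaling, Theorem 4(b) applies whenever $\lambda$ has a finite fourth moment and is neither discrete nor absolutely continuous. Correlated rectified signals, with $\psi(t)=\max(t,0)$, are one example.

Passing independent symmetric binary symbols $b_l$ through a first-order recursive filter produces the amplitude $\sum_{l\ge0}\beta^lb_l$. Its law is singular continuous for $0<\beta<1/2$. For $\beta=(\sqrt5-1)/2$ it is singular continuous and its support is an interval [9]. By Theorem 5, independent sources with the latter law are identifiable under every $C^1$ diffeomorphic mixing, up to order and componentwise maps. For $q\ge2$, the same holds for sources with positive, continuous, nowhere differentiable densities on $\mathbb R$.

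### 5.2 Limits of the Results

Triangular mixing cannot be included in Theorem 1, even for singular continuous sources. This reflects the existence of singular measures with uncountably many admissible translations [12]. For an explicit example, let all $\xi_l$ and $\eta_l$, $l\ge1$, be independent, with $\xi_l$ uniform on $\{0,\dots,2^l-1\}$ and $\eta_l$ uniform on $\{0,1\}$. Put

$$S_1=\sum_{l\ge1}\xi_l\,2^{-l(l+1)},\qquad S_2=\sum_{l\ge1}\eta_l\,2^{-l(l+1)}.$$

Both laws are singular continuous, and adding the two expansions produces no carry. The digit $\xi_l+\eta_l$ reveals $\eta_l$ with probability $2^{-l}$ and otherwise leaves it uniform. Hence $I(S_1+S_2;S_2)=\sum_l2^{-l}\log2=\log2$.

Theorem 4 concerns global minimisers with vanishing bandwidth. It gives no rate, it does not cover models in which two sources have densities, and it does not assert that the algorithms of [21] reach the global minimum. Theorem 5 concerns identifiability from the exact law. How many samples are needed to exploit it remains open.
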